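## THREE-POINT ESSENTIAL QUASIMONOTONICITY OF ANTIMONOTONE BIFUNCTIONS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine how far the essential quasimonotonicity hypothesis in Capătă's existence theorem for bilevel strong vector equilibrium problems can be relaxed. For antimonotone bifunctions that are lower semicontinuous in the second argument, it suffices to test this hypothesis on three points, and two points do not suffice. If the three-point test holds only up to an error $\delta\in(0,1]$, then, for antimonotone 1-Lipschitz bifunctions on compact convex subsets of the unit balls of $d$-dimensional normed spaces, $d\ge3$, the worst-case equilibrium gap has the exact order $\min\{1,\sqrt{\delta\log d}\}$. In a fixed Banach space, this worst case tends to zero with $\delta$ if and only if the space is B-convex. Exact and approximate existence results for the bilevel problem are derived.

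**Keywords.** Bilevel strong vector equilibrium problem; Antimonotone bifunction; Essential quasimonotonicity; Hyers–Ulam stability; B-convex space.

### 1. INTRODUCTION

Given a nonempty convex set $K$ and a bifunction $f:K\times K\to\mathbb R$, the *equilibrium problem*, which originates in Fan's minimax inequality [1] (see also [2]), reads:

$$(EP)\quad\text{find }\bar x\in K\text{ such that }f(\bar x,y)\ge0,\text{ for all }y\in K.$$

Hierarchical versions of it were studied by Moudafi [3] and, for weak vector solutions, in [4]. For bifunctions $\Phi,\psi:K\times K\to Y$ and an ordering cone $C\subseteq Y$, Capătă [5] introduced the *bilevel strong vector equilibrium problem*

$$(BSVEP)\quad\text{find }\bar x\in S_\psi\text{ such that }\Phi(\bar x,y)\notin-C\setminus\{0_Y\},\text{ for all }y\in S_\psi,$$

where $S_\psi=\{x\in K\mid\psi(x,y)\notin-C\setminus\{0_Y\}\text{ for all }y\in K\}$.

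In [5, Theorem 3.1], no convexity is imposed on $\psi$. Instead, a scalarization $f=c^*\circ\psi$ is both *antimonotone*, i.e., $f(x,y)+f(y,x)\ge0$, and *essentially quasimonotone*, i.e.,

$$\sum_{i=1}^n\lambda_if\Big(x_i,\sum_{j=1}^n\lambda_jx_j\Big)\le0\tag{1.1}$$

for all convex combinations of any length $n$. (The weights $\lambda_i$ are missing from [5, Definition 2.5], but they are used in the proof there.) Condition (1.1) comes from [6], was extended to vector bifunctions in [7], and is a form of the diagonal concavity of Zhou and Chen [8]. These papers require it for every $n$. In dimension $d$, Carathéodory's argument reduces it to $n=d+1$.

When $f(x,y)=\varphi(y)-\varphi(x)$, relation (1.1) is Jensen's inequality, whose approximate version is well understood. An error $\delta$ for two points produces an error of order at most $\delta\log d$ for any number of points, and this order is attained [9, 10, 11]. For Lipschitz functions on a ball, Casini and Papini [12] showed that dimension-free stability characterizes B-convexity. These results rest on iterating the two-point inequality. No such iteration is available for (1.1), because the second argument of $f$ changes with the combination.

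The purpose of this paper is to find the limits to which (1.1) can be relaxed for antimonotone bifunctions, both in the number of points and in the accuracy. The results are the following.

- If $f$ is lower semicontinuous in its second argument, then the case $n=3$ implies (1.1) for all $n$, in every dimension. The case $n=2$ does not ensure the existence of equilibria.
- Let $K$ be a compact convex subset of a unit ball, let $f$ be 1-Lipschitz in its second argument, and let the case $n=3$ hold up to $\delta\in(0,1]$. Over all normed spaces of dimension at most $d$, $d\ge3$, the best accuracy that can be guaranteed in $(EP)$ is $\min\{1,\sqrt{\delta\log d}\}$, up to absolute constants. Both exponents differ from those for Jensen's inequality.
- For the same class of bifunctions in a fixed Banach space of dimension at least three, the order is $\sqrt\delta$ if the space is B-convex. Otherwise, the worst case stays above an absolute constant for every $\delta>0$.

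Section 2 collects the notation and the known results that we use. Section 3 contains the three-point theorem and the matching upper and lower bounds. Banach spaces are treated in Section 4. In Section 5, we strengthen [5, Theorem 3.1] and prove an approximate version for Lipschitz data in finite dimensions. In that version the exponent of $\delta$ is optimal, while the exponent of $\log d$ is only located between $1/2$ and $1$.

### 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty and convex, and $C\subseteq Y$ is a closed convex cone. We write $C^\sharp$ for the set of continuous linear functionals that are positive on $C\setminus\{0_Y\}$. If $X$ is normed, $B_X$ is its closed unit ball. Logarithms are to base 2, and $t_+=\max\{t,0\}$. A bifunction is *skew-symmetric* if $f(x,y)=-f(y,x)$ for all $x,y$. Such a bifunction is antimonotone.

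**Definition 2.1.** For $f:K\times K\to\mathbb R$, the *$n$-point defect* and the *equilibrium gap* are

$$\delta_n(f)=\sup\Big\{\sum_{i=1}^n\lambda_if(x_i,z)\ \Big|\ x_i\in K,\ \lambda_i\ge0,\ \sum_{i=1}^n\lambda_i=1,\ z=\sum_{i=1}^n\lambda_ix_i\Big\},$$

$$\operatorname{gap}(f)=\inf_{x\in K}\sup_{y\in K}\big(-f(x,y)\big).$$

We also set $\delta_\infty(f)=\sup_n\delta_n(f)$.

The defects are nondecreasing in $n$, and they are nonnegative if $f$ is antimonotone. Essential quasimonotonicity means that $\delta_\infty(f)\le0$. Moreover,

$$\delta_\infty(f)=\delta_{d+1}(f)\quad\text{if }\dim X\le d.\tag{2.1}$$

Indeed, for fixed $x_i$ and $z$, the admissible weights form a polytope whose vertices have at most $d+1$ nonzero entries.

**Definition 2.2.** Let $X$ be a normed space. A pair $(K,f)$ is said to be *normalized* if $K\subseteq B_X$ is nonempty, convex and compact, and $f:K\times K\to\mathbb R$ is antimonotone and 1-Lipschitz in its second argument. We put

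$$\omega_X(\delta)=\sup\{\operatorname{gap}(f)\mid(K,f)\text{ normalized},\ \delta_3(f)\le\delta\},\qquad\omega_d(\delta)=\sup_{\dim X\le d}\omega_X(\delta).$$

If $(K,f)$ is normalized and $\delta_3(f)\le1$, then

$$f(x,y)\le f(x,x)+\|y-x\|\le3,\text{ for all }x,y\in K.\tag{2.2}$$

**Lemma 2.1** ([13]). *Let $K$ be compact, and let $T(y)$, $y\in K$, be closed subsets of $K$ such that $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_iT(y_i)$ for all $y_1,\dots,y_n\in K$. Then, $\bigcap_{y\in K}T(y)\neq\emptyset$.*

The next lemma is the regularization step of [5], with an error term added.

**Lemma 2.2.** *Let $K$ be compact, and suppose that $f,F:K\times K\to\mathbb R$ satisfy:*

- (i) *$f$ is lower semicontinuous in its second argument and $\delta_\infty(f)\le\eta$;*
- (ii) *$F$ is upper semicontinuous in its first argument, convex in its second argument, and $F(x,x)\ge0$ for all $x\in K$.*

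*Then, there exists $x\in K$ such that $F(x,y)-f(y,x)\ge-\eta$ for all $y\in K$. In particular, $\operatorname{gap}(f)\le\eta$ if $f$ is antimonotone.*

*Proof.* The sets $T(y)=\{x\in K\mid F(x,y)-f(y,x)\ge-\eta\}$ are closed. For a convex combination $z=\sum_i\lambda_iy_i$, we have $\sum_i\lambda_i(F(z,y_i)-f(y_i,z))\ge-\eta$, so $z\in T(y_i)$ for some $i$. Lemma 2.1 applies. For the last assertion, take $F=0$ and use $f(x,y)\ge-f(y,x)$. $\square$

**Lemma 2.3** ([14]). *A monotone set-valued operator with nonempty values on an open subset of a finite-dimensional space is single-valued on a dense subset.*

**Lemma 2.4** ([15]). *A normed space of dimension at most $d$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$.*

The following is the gradient form of the optimal 2-uniform convexity inequality.

**Lemma 2.5** ([16]). *Let $1<s\le2$ and $\varphi(p)=\frac12\|p\|_s^2$ on $\mathbb R^n$. Then, for all $p,v\in\mathbb R^n$,*

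$$\varphi(p+v)\ge\varphi(p)+\langle\nabla\varphi(p),v\rangle+\frac{s-1}2\|v\|_s^2.$$

A Banach space is *B-convex* unless it contains $(1+\varepsilon)$-isomorphic copies of $\ell_1^N$ for all $N$ and all $\varepsilon>0$. Finite-dimensional spaces and $L_p$, $1<p<\infty$, are B-convex.

**Lemma 2.6** ([17]). *If $X$ is B-convex, then there exist $p\in(1,2]$ and $T>0$ such that $\mathbb E\|\sum_i\varepsilon_iv_i\|\le T(\sum_i\|v_i\|^p)^{1/p}$ for every finite family $(v_i)$ in $X$, where the $\varepsilon_i$ are independent uniform signs.*

### 3. MAIN RESULTS

We begin with the exact case, in which the three-point inequality produces a monotone operator.

**Theorem 3.1.** *Suppose that $f:K\times K\to\mathbb R$ satisfies:*

- (i) *$f$ is antimonotone and lower semicontinuous in its second argument;*
- (ii) *$\delta_3(f)\le0$.*

*Then, $f$ is essentially quasimonotone.*

*Proof.* Fix $x_1,\dots,x_n\in K$, $n\ge2$. The hypotheses are preserved when both arguments of $f$ are composed with the map $\lambda\mapsto\sum_i\lambda_ix_i$. So we may assume that $K$ is the standard simplex, with vertices $e_1,\dots,e_n$. Let $O$ be its relative interior and $E$ its direction space. Since zero weights can be discarded, it suffices to prove that

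$$\sum_{i=1}^nz_if(e_i,z)\le0,\text{ for all }z\in O.\tag{3.1}$$

Step 1. We introduce one-sided slopes. For $z\in O$ and $v\in E$, let

$$a(z,v)=\inf\Big\{\frac{-f(z+tv,z)}t\ \Big|\ t>0,\ z+tv\in K\Big\},\qquad b(z,v)=-a(z,-v).$$

If $v_1+v_2+v_3=0$, then $z$ is the convex combination of the points $z+t_iv_i$ with weights proportional to $1/t_i$. Hence (ii) shows that $a$ is finite and

$$b(z,v+w)\le a(z,v)+a(z,w).\tag{3.2}$$

The function $a(z,\cdot)$ is positively homogeneous. Since $f(z,z)=0$, we have $a(z,0)=0$, and so $b\le a$. Antimonotonicity gives

$$a(x,y-x)\le-f(y,x)\le f(x,y)\le b(y,y-x),\text{ for all }x,y\in O.\tag{3.3}$$

Thus $t\mapsto a(z+tv,v)$ is nondecreasing. The limit $H(z,v)=\lim_{t\downarrow0}a(z+tv,v)$ is therefore finite, positively homogeneous in $v$, and at least $a(z,v)$.

Step 2. We prove that $H(z,\cdot)$ is subadditive. Let $w=v_1+v_2$, take $s>0$ with $y_i=z+sv_i\in O$, and put $z_t=z+tw$ for $0<t<s/2$. By (3.3), $H(z,w)\le a(z_{t/2},w)\le b(z_t,w)$. Since $(y_1-z_t)+(y_2-z_t)=(s-2t)w$, relations (3.2) and (3.3) yield

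$$(s-2t)H(z,w)\le\sum_{i=1}^2a(z_t,y_i-z_t)\le\sum_{i=1}^2b(y_i,sv_i-tw)\le\sum_{i=1}^2\big(s\,a(y_i,v_i)+t\,a(y_i,-w)\big).$$

Let $t\downarrow0$, divide by $s$, and let $s\downarrow0$. This gives $H(z,w)\le H(z,v_1)+H(z,v_2)$.

Step 3. We prove (3.1). By the Hahn–Banach theorem, $H(z,\cdot)$ is the support function of the nonempty set $G(z)=\{\zeta\in E^*\mid\zeta\le H(z,\cdot)\}$. For $x,y\in O$, put $x'=(2x+y)/3$ and $y'=(x+2y)/3$. By (3.3),

$$H(x,y-x)+H(y,x-y)\le a(x',y-x)+a(y',x-y)\le0,$$

so $G$ is monotone. By Lemma 2.3, $H(z,\cdot)$ is a linear functional $\zeta$ for every $z$ in a dense subset of $O$. At such a point,

$$-f(e_i,z)\ge a(z,e_i-z)\ge-a(z,z-e_i)\ge-H(z,z-e_i)=\zeta(e_i-z).$$

Summing with the weights $z_i$ gives (3.1) on a dense subset of $O$. The left side of (3.1) is lower semicontinuous on $O$, so the inequality holds on all of $O$. $\square$

The number three cannot be lowered.

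**Example 3.1.** Let $K$ be the closed unit disc of $\mathbb C$, let $h(v)=\operatorname{Re}(v^3)/|v|^2$ with $h(0)=0$, and let $f(x,y)=h(y-x)$. The function $h$ is odd, positively homogeneous and Lipschitz. Hence $f$ is skew-symmetric and Lipschitz, and $\delta_2(f)=0$.

Given $x\in K$, one of the three roots $u$ of $u^3=-1$ satisfies $\langle x,u\rangle\le-|x|/2$. Then $|x+u|^2\le|x|^2-|x|+1\le1$ and $f(x,x+u)=-1$. Thus $\operatorname{gap}(f)\ge1$.

The proof of Theorem 3.1 passes to infinitesimal scales, so it does not tolerate an additive error. For the approximate case, we apply the three-point inequality to a random configuration. The argument borrows the sampling idea of Maurey [18] and the exchangeable pairs of Stein [19].

**Lemma 3.1.** *Let $(K,f)$ be normalized and $\delta_3(f)\le\delta$. Let $\xi$ be a random point of $K$ with finitely many values and with mean $z$. Denote by $\sigma_j$ the expected distance from $z$ to the average of $2^j$ independent copies of $\xi$. Then, for every integer $k\ge1$ and $0<\theta\le1/(k+1)$,*

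$$\mathbb Ef(\xi,z)\le\frac{12\delta}\theta+3\theta\sum_{j=0}^k\sigma_j+\sigma_k.$$

*Proof.* Step 1. We construct the configuration. Consider the complete binary tree with root $o$ and levels $0,\dots,k$. Colour the two edges at the root by 2 and 3. At every other inner vertex, give the two descending edges the two colours of $\{1,2,3\}$ not used by the edge to the parent.

For $a\in\{1,2,3\}$, let $s_a$ be the involution that exchanges the ends of each edge of colour $a$ and fixes all other vertices. Note that $s_1o=o$. Give each vertex $p$ of level $j$ the weight $w(p)=2^{-j}$. Then,

$$\sum_{a=1}^3\big(w(s_ap)-w(p)\big)=\begin{cases}-1,&p=o,\\2^{-k},&p\text{ is a leaf},\\0,&\text{otherwise.}\end{cases}\tag{3.4}$$

Attach independent copies $\xi_p$ of $\xi$ to the vertices, and define

$$P=z+\theta\sum_pw(p)(\xi_p-z),\qquad P_a=z+\theta\sum_pw(s_ap)(\xi_p-z).$$

These points lie in $K$, because $\theta\sum_pw(p)=\theta(k+1)\le1$. They have the same distribution, and

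$$\mathbb E\|P-z\|\le\rho:=\theta\sum_{j=0}^k\sigma_j.$$

With $\tau=\theta/2$, put

$$Q_1=(1-\tau)\frac{P+P_1}2+\tau\xi_o,\quad Q_2=\frac{P+P_2}2,\quad Q_3=\frac{P+P_3}2,\quad\bar Q=\frac{Q_1+Q_2+Q_3}3.$$

Let $M$ be the average of the $\xi_p$ over the leaves. By (3.4), $\sum_a(P_a-P)=\theta(M-\xi_o)$. Consequently,

$$3(\bar Q-P)=\tau\Big(M-\frac{P+P_1}2\Big),\qquad3\,\mathbb E\|\bar Q-P\|\le\tau(\sigma_k+\rho).\tag{3.5}$$

Step 2. We apply the hypothesis at $\bar Q,Q_1,Q_2,Q_3$. At $\bar Q$, it gives $\sum_af(Q_a,\bar Q)\le3\delta$. By (3.5) and the Lipschitz condition,

$$\sum_{a=1}^3\mathbb Ef(Q_a,P)\le3\delta+\tau(\sigma_k+\rho).\tag{3.6}$$

The substitution $(\xi_p)\mapsto(\xi_{s_ap})$ preserves the joint distribution, exchanges $P$ and $P_a$, and fixes $Q_a$. Hence $\mathbb Ef(P_a,Q_a)=\mathbb Ef(P,Q_a)$. The hypothesis at $Q_2$, $Q_3$ and $Q_1$ now gives

$$\mathbb Ef(P,Q_2)\le\delta,\qquad\mathbb Ef(P,Q_3)\le\delta,\tag{3.7}$$

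$$(1-\tau)\,\mathbb Ef(P,Q_1)+\tau\,\mathbb Ef(\xi_o,Q_1)\le\delta.\tag{3.8}$$

Step 3. We combine these inequalities. By antimonotonicity, $\sum_a(f(P,Q_a)+f(Q_a,P))\ge0$. Together with (3.6) and (3.7), this yields

$$\mathbb Ef(P,Q_1)\ge-5\delta-\tau(\sigma_k+\rho).$$

By (3.8), it follows that $\mathbb Ef(\xi_o,Q_1)\le6\delta/\tau+\sigma_k+\rho$. Finally, $\mathbb E\|Q_1-z\|\le\rho+\tau\sigma_0\le2\rho$, and the Lipschitz condition completes the proof. $\square$

**Theorem 3.2.** *Let $d\ge3$ and $0<\delta\le1$, and let $(K,f)$ be a normalized pair in a space of dimension at most $d$, with $\delta_3(f)\le\delta$. Then,*

$$\operatorname{gap}(f)\le\delta_\infty(f)\le34\sqrt{\delta\log d}.$$

*Proof.* The first inequality is in Lemma 2.2. Put $\ell=\log d$ and $\eta=\sqrt{\delta\ell}$. By (2.2), we may assume that $\eta<1/8$.

Let $\xi$ be as in Lemma 3.1. Computing the variance in the Euclidean norm of Lemma 2.4, we obtain $\sigma_j\le\min\{2,2^{(\ell-j)/2}\}$. Therefore,

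$$\sum_{j\ge0}\sigma_j\le2(\ell+1)+\frac1{1-2^{-1/2}}\le6\ell.$$

Choose $\theta=\eta/\ell$ and $k=\lfloor1/\theta\rfloor-1$. Then $k-\ell\ge1/\eta-3\ge1/(2\eta)$, so $\sigma_k\le2^{-1/(4\eta)}\le4\eta$. Lemma 3.1 gives $\mathbb Ef(\xi,z)\le12\eta+18\eta+4\eta$. The supremum of the left side over all $\xi$ is $\delta_\infty(f)$. $\square$

We turn to the lower bounds. A real function $h$ on a vector space will be called *3-positive* if it is positively homogeneous and $h(v_1)+h(v_2)+h(v_3)\ge0$ whenever $v_1+v_2+v_3=0$. Adding a linear functional preserves this property.

**Lemma 3.2.** *Let $B$ be the unit ball of a normed space, and suppose that $g,U:B\times B\to\mathbb R$ satisfy:*

- (i) *$g$ and $U$ are bounded in absolute value by $L$ and are $L$-Lipschitz in each argument, and $g$ is skew-symmetric;*
- (ii) *for each $x\in B$, there is a 3-positive function $h_x$ such that $\min\{g(x,y),U(x,y)\}\ge h_x(y-x)-\delta$ for all $y\in B$.*

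*Then, there exists a skew-symmetric $f:B\times B\to\mathbb R$, which is $21L$-Lipschitz in each argument, such that $\delta_3(f)\le\delta$ and*

$$\min\{g(x,y),U(x,y)\}\le f(x,y)\le\max\{g(x,y),-U(y,x)\},\tag{3.9}$$

$$f(x,y)\le U(x,y)\quad\text{whenever }\|y\|\ge\|x\|+\tfrac14.\tag{3.10}$$

*Proof.* Define

$$W(x,y)=\min\{1,4(\|y\|-\|x\|)_+\}\,\big(g(x,y)-U(x,y)\big)_+,\qquad f(x,y)=g(x,y)-W(x,y)+W(y,x).$$

The bifunction $W$ is $10L$-Lipschitz in each argument, and $f$ is skew-symmetric. The first inequality in (3.9) follows from $0\le W\le(g-U)_+$, and the second follows from the first by skew-symmetry. If $\|y\|\ge\|x\|+1/4$, then $W(y,x)=0$ and $f(x,y)=\min\{g(x,y),U(x,y)\}$, which gives (3.10). Finally, for a convex combination $z=\sum_{i=1}^3\lambda_ix_i$,

$$\sum_i\lambda_if(x_i,z)=-\sum_i\lambda_if(z,x_i)\le\delta-\sum_ih_z\big(\lambda_i(x_i-z)\big)\le\delta.\qquad\square$$

**Theorem 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<r\le1/16$. In each of the two cases below, there exists a skew-symmetric $f:B\times B\to\mathbb R$ that is 1-Lipschitz in each argument, satisfies the stated bound, and has $\operatorname{gap}(f)\ge\gamma r$:*

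- (i) *$B$ is the Euclidean unit ball of $\mathbb R^3$, and $\delta_3(f)\le r^2/2$;*
- (ii) *$B$ is the unit ball of $\ell_1^n\oplus_\infty\ell_\infty^n$, where $n=2^k$ for an integer $k\ge32$, and $\delta_3(f)\le98r^2/k$.*

*Proof.* In both cases we apply Lemma 3.2 with an absolute constant $L\ge1$. Division of the resulting bifunction by $21L$ then gives the assertion.

Step 1. We prove (i). Let $u_1,\dots,u_4$ be the vertices of a regular tetrahedron inscribed in the unit sphere, and let $A=\bigcup_i\mathbb R_+u_i$. Any three of the $u_i$ are linearly independent. Hence $\sum_{j=1}^3\operatorname{dist}(v_j,A)$ has a minimum $\kappa\in(0,1]$ on the compact set where $\sum_jv_j=0$ and $\sum_j|v_j|=1$. It follows that

$$h(v)=\operatorname{dist}(v,A)-\kappa|v|$$

is 3-positive and 2-Lipschitz, with $|h(v)|\le|v|$ and $h(u_i)=-\kappa$. Take

$$h_x(v)=\langle x,v\rangle+rh(v),\qquad U(x,y)=h_x(y-x),\qquad g(x,y)=\tfrac12(|y|^2-|x|^2).$$

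With $v=y-x$, we have $g-U\ge\frac12|v|^2-r|v|\ge-r^2/2$. So Lemma 3.2 provides $f$ with $\delta_3(f)\le r^2/2$.

If $|x|\le1/4$, the points $y_i=x+\frac34u_i$ satisfy $1/2\le|y_i|\le1$. Since $\sum_iu_i=0$, relation (3.10) gives $\frac14\sum_if(x,y_i)\le-\frac34\kappa r$. If $|x|>1/4$, relation (3.9) gives

$$f\Big(x,\frac x2\Big)\le\max\Big\{-\frac38|x|^2,\ -\frac14|x|^2+\frac r2|x|\Big\}\le-\frac1{128}.$$

Thus $\operatorname{gap}(f)\ge\kappa r/8$.

Step 2. We construct a 3-positive function on $\ell_1^n$. It is based on a truncated form of the quasi-linear functional of Ribe [20] (see also [21]). For $t\in\mathbb R$ and $N\ge0$, put

$$\Omega(t,N)=\sum_{j=0}^{k-1}\operatorname{sgn}(t)\min\{|t|,2^{-j}N\},\qquad R(v)=\frac1k\sum_{i=1}^n\Omega(v_i,\|v\|_1).$$

The function $R$ is odd and positively homogeneous, and $|R(v)|\le\|v\|_1$.

If $0<N\le N'$, only the indices with $2^{-j}<|t|/N$ contribute to $\Omega(t,N')-\Omega(t,N)$. The absolute value of this difference is therefore at most $2|t|(N'-N)/N$. Hence,

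$$\sum_i\big|\Omega(v_i,N')-\Omega(v_i,\|v\|_1)\big|\le2(N'-\|v\|_1),\text{ whenever }N'\ge\|v\|_1.\tag{3.11}$$

Since $\Omega(\cdot,N)$ is $k$-Lipschitz, (3.11) shows that $R$ is $(1+2/k)$-Lipschitz.

Let $t_1+t_2+t_3=0$. The $j$-th terms of the three sums $\Omega(t_a,N)$ cancel if $2^{-j}N\ge\max_a|t_a|$. Otherwise, their sum has absolute value at most $3\cdot2^{-j}N$. Thus,

$$\Big|\sum_a\Omega(t_a,N)\Big|\le6\max_a|t_a|=3\sum_a|t_a|.$$

Now let $v^1+v^2+v^3=0$ and $N=\sum_a\|v^a\|_1$. The last estimate, applied in each coordinate, and (3.11) give

$$k\Big|\sum_aR(v^a)\Big|\le3N+2\sum_a(N-\|v^a\|_1)=7N.$$

Therefore, $h(v)=R(v)+7\|v\|_1/k$ is 3-positive.

Let $V$ be the random vector that equals each $e_i$ with probability $1/(2n)$, and equals $-m$ with probability $1/2$, where $m=(1/n,\dots,1/n)$. As $R(e_i)\le2/k$ and $R(-m)=-1$, we have

$$\|V\|_1=1,\qquad\mathbb EV=0,\qquad\mathbb Eh(V)\le-\frac12+\frac8k\le-\frac14.\tag{3.12}$$

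Step 3. We define the bifunction for (ii). Write $x=(p,q)$ and $y=(p',q')$, with $\|x\|=\max\{\|p\|_1,\|q\|_\infty\}$, and let

$$J(x,y)=\langle q,p'\rangle-\langle q',p\rangle=J(x,y-x).$$

Let $\varphi$ be as in Lemma 2.5, with $s=1+1/k$. Then $\|\nabla\varphi(p)\|_\infty\le\|p\|_s\le\|p\|_1$, and Hölder's inequality gives $\|\cdot\|_1\le2\|\cdot\|_s$. Define

$$\begin{aligned}h_x(v,w)&=4J(x,(v,w))+\langle\nabla\varphi(p),v\rangle+rh(v),\\U(x,y)&=4J(x,y)+2\|p\|_1+rh(p'-p),\\g(x,y)&=4J(x,y)+\varphi(p')-\varphi(p)+rR(p'-p).\end{aligned}$$

Condition (i) of Lemma 3.2 holds with $L$ independent of $k$ and $r$. Each $h_x$ is 3-positive, and $U(x,y)\ge h_x(y-x)$. With $t=\|p'-p\|_1$, Lemma 2.5 gives

$$g(x,y)-h_x(y-x)\ge\frac{t^2}{8k}-\frac{7rt}k\ge-\frac{98r^2}k.$$

So Lemma 3.2 provides $f$ with $\delta_3(f)\le98r^2/k$.

Step 4. We estimate the gap. If $\|x\|\le1/4$, choose $w\in\{-1,1\}^n$ with $\langle w,p\rangle=\|p\|_1$, and put $y=x+\frac34(V,w)$. Then $1/2\le\|y\|\le1$. By (3.10) and (3.12),

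$$\mathbb Ef(x,y)\le-3\|p\|_1+2\|p\|_1-\frac{3r}{16}\le-\frac{3r}{16}.$$

If $\|x\|>1/4$, choose $y\in B$ with $J(x,y)=-\|p\|_1-\|q\|_\infty\le-1/4$. Then $g(x,y)\le-1+\frac12+2r$ and $-U(y,x)\le-1+2r$. By (3.9), $f(x,y)\le-3/8$. Thus $\operatorname{gap}(f)\ge3r/16$. $\square$

**Corollary 3.1.** *There is an absolute constant $\gamma_1>0$ such that, for all $d\ge3$ and $0<\delta\le1$,*

$$\gamma_1\min\{1,\sqrt{\delta\log d}\}\le\omega_d(\delta)\le34\min\{1,\sqrt{\delta\log d}\}.$$

*For $d\le2$, one has $\omega_d(\delta)\le\delta$.*

*Proof.* The upper bounds follow from Theorem 3.2, Lemma 2.2, (2.1) and (2.2). If $3\le d<2^{33}$, apply Theorem 3.3 (i) with $r=\sqrt\delta/16$. If $d\ge2^{33}$, apply Theorem 3.3 (ii) with $k=\lfloor\log d\rfloor-1\ge\frac12\log d$ and $r=\min\{1/16,\sqrt{\delta k/98}\}$. $\square$

Two hypotheses are seen to be indispensable from the three-dimensional construction. First, multiplying the bifunction of Theorem 3.3 (i) by $r^{-3/2}$ and letting $r\downarrow0$ makes $\delta_3$ tend to zero and the gap tend to infinity. So, in contrast with the Hyers–Ulam theorem, the Lipschitz bound cannot be omitted. Second, with $h$ from Step 1, the continuous bifunction $f(x,y)=-h(x-y)$ satisfies $\delta_3(f)\le0<\kappa\le\delta_4(f)$. So antimonotonicity cannot be omitted from Theorem 3.1.

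### 4. EQUILIBRIUM PROBLEMS IN BANACH SPACES

By Theorem 3.1 and Lemma 2.2, $\omega_X(0)=0$ for every normed space $X$. In this section, we determine the behaviour of $\omega_X$ near zero. The result is a counterpart, for equilibrium problems, of the theorem of Casini and Papini [12].

**Theorem 4.1.** *There is an absolute constant $\gamma_2>0$ such that the following statements hold for every Banach space $X$ with $\dim X\ge3$:*

- (i) *if $X$ is B-convex, then there exists $M_X>0$ such that $\gamma_2\sqrt\delta\le\omega_X(\delta)\le M_X\sqrt\delta$, for all $\delta\in(0,1]$;*
- (ii) *if $X$ is not B-convex, then $\omega_X(\delta)\ge\gamma_2$, for all $\delta>0$.*

*Proof.* (i) Take $p$ and $T$ from Lemma 2.6, and put $\nu=1-1/p$. In the setting of Lemma 3.1, let $\xi_i,\xi_i'$ be independent copies of $\xi$. By Jensen's inequality and symmetry,

$$\sigma_j\le2^{-j}\,\mathbb E\Big\|\sum_{i=1}^{2^j}\varepsilon_i(\xi_i-\xi_i')\Big\|\le2T\,2^{-\nu j}.$$

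Choose $\theta=\sqrt\delta/2$ and $k=\lfloor1/\theta\rfloor-1$. Then $\sum_j\sigma_j\le2T/(1-2^{-\nu})$ and $\sigma_k\le8T\,2^{-\nu/\theta}\le8T\theta/\nu$. The upper bound follows from Lemmas 3.1 and 2.2.

For the lower bound, equip a three-dimensional subspace with the Euclidean norm of Lemma 2.4. Its Euclidean unit ball lies in $B_X$. On this ball, take the bifunction of Theorem 3.3 (i) with $r=\sqrt\delta/16$, divided by $\sqrt3$.

(ii) Take $B$ and $f$ from Theorem 3.3 (ii), with $r=1/16$ and with $k$ so large that $\delta_3(f)\le\delta$. The ball $B$ is a polytope, with vertices $b_1,\dots,b_N$, say. Since $X$ is not B-convex, there exist $u_1,\dots,u_N\in B_X$ such that $\|\sum_it_iu_i\|\ge\frac12\sum_i|t_i|$ for all real $t_i$.

The linear map $\pi$ defined on their span by $\pi u_i=b_i$ has norm at most 2 and maps $K=\operatorname{co}\{u_1,\dots,u_N\}$ onto $B$. Put $\tilde f(x,y)=\frac12f(\pi x,\pi y)$. Then $(K,\tilde f)$ is normalized, $\delta_3(\tilde f)\le\delta$, and $\operatorname{gap}(\tilde f)\ge\gamma/32$. $\square$

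### 5. BILEVEL STRONG VECTOR EQUILIBRIUM PROBLEMS

We now return to $(BSVEP)$. Conditions (i)–(iii) below are implied by the corresponding conditions of [5, Theorem 3.1], while (iv) is only the three-point case of its fourth condition. Once Theorem 3.1 above is available, the proof is the regularization argument of [5].

**Theorem 5.1.** *Let $K$ be convex and compact, let $c^*\in C^\sharp$, and put $F=c^*\circ\Phi$ and $f=c^*\circ\psi$. Assume that:*

- (i) *$F$ is upper semicontinuous in its first argument, convex in its second argument, and $F(x,x)\ge0$ for all $x\in K$;*
- (ii) *$f$ is antimonotone and lower semicontinuous in its second argument;*
- (iii) *$\psi(y,x)\in-C$ whenever $x,y\in K$ and $\psi(x,y)\notin-C\setminus\{0_Y\}$;*
- (iv) *$\delta_3(f)\le0$.*

*Then, $(BSVEP)$ has a solution. The assertion is false if $\delta_3$ is replaced by $\delta_2$.*

*Proof.* First, observe that

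$$S_\psi=\{x\in K\mid f(x,y)\ge0\text{ for all }y\in K\}.\tag{5.1}$$

The inclusion $\supseteq$ holds because $c^*\in C^\sharp$. Conversely, if $x\in S_\psi$, then (iii) gives $f(y,x)\le0$, and (ii) gives $f(x,y)\ge0$.

By Theorem 3.1 and Lemma 2.2, for each integer $m\ge1$ there exists $x_m\in K$ such that

$$f(y,x_m)\le\frac1mF(x_m,y),\text{ for all }y\in K.$$

Let $\bar x$ be the limit of a subnet of $(x_m)$. Each $F(\cdot,y)$ is bounded above on $K$, so $f(y,\bar x)\le0$ for all $y\in K$. Hence $\bar x\in S_\psi$. If $y\in S_\psi$, then $F(x_m,y)\ge mf(y,x_m)\ge0$, and so $F(\bar x,y)\ge0$. Therefore, $\bar x$ solves $(BSVEP)$.

For the last assertion, take $Y=\mathbb R$, $C=\mathbb R_+$, $\Phi=0$, and let $\psi$ be the bifunction of Example 3.1. Conditions (i)–(iii) hold and $\delta_2(\psi)=0$, but $S_\psi=\emptyset$. $\square$

When (iv) holds only approximately, the upper level inequality can still be met exactly, at the cost of a small error at the lower level.

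**Theorem 5.2.** *Let $X$ be a normed space of dimension at most $d$, where $d\ge2$. Let $c^*\in C^\sharp$ and $e\in C$ satisfy $c^*(e)=1$. Assume that conditions (i)–(iii) of Theorem 5.1 hold, that $(K,f)$ is normalized, and that $\delta_3(f)\le\delta$ with $0<\delta\le1$. Put $\alpha=36\sqrt\delta\,\log d$. Then, there exists $\bar x\in K$ such that*

$$\psi(\bar x,y)+\alpha e\notin-C\setminus\{0_Y\},\text{ for all }y\in K,\tag{5.2}$$

$$\Phi(\bar x,y)\notin-C\setminus\{0_Y\},\text{ for all }y\in S_\psi.\tag{5.3}$$

*Proof.* Relation (5.2) holds as soon as $f(\bar x,\cdot)\ge-\alpha$. If $S_\psi=\emptyset$, the assertion therefore follows from Lemma 2.2, together with Theorem 3.2 or (2.1). Suppose that $S_\psi\ne\emptyset$, and note that (5.1) remains valid. Put $k=\lceil\log(d+1)\rceil$ and $t=1/(2k+2)$.

Step 1. We prove by induction on $j$ that, if $z$ is a convex combination of at most $2^j$ points of $S_\psi$, then

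$$f(x,x+t(z-x))\le\beta_j:=\frac{2(j+1)\delta}{(1-t)^{j+1}},\text{ for all }x\in K.\tag{5.4}$$

Write $x'=x+t(z-x)$. If $j=0$, then $(1-t)f(x,x')+tf(z,x')\le\delta$ and $f(z,x')\ge0$, which gives (5.4).

If $j\ge1$, write $z$ as a convex combination $\lambda_1z_1+\lambda_2z_2$, where each $z_i$ is a convex combination of at most $2^{j-1}$ points of $S_\psi$. Put $x_i=x'+t(z_i-x')$. Then $x'$ is the convex combination of $x,x_1,x_2$ with weights proportional to $1-t,\lambda_1,\lambda_2$. Hence,

$$(1-t)f(x,x')\le2\delta-\sum_i\lambda_if(x_i,x')\le2\delta+\sum_i\lambda_if(x',x_i)\le2\delta+\beta_{j-1},$$

and (5.4) follows. By Carathéodory's theorem, (5.4) with $j=k$ applies to every $z\in\operatorname{co}(S_\psi)$. Moreover, $\beta_k\le4(k+1)\delta$, since $(1-t)^{k+1}\ge1/2$.

Step 2. We show that $f(y,z)\le\alpha$ for all $y\in K$ and $z\in\operatorname{co}(S_\psi)$. Put $s=(k+1)\sqrt\delta$. As $k+1\le3\log d$, we have $12s\le\alpha$. By (2.2), we may assume that $s<1$.

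Let $x=z+s(y-z)$ and $x'=x+t(z-x)$. Then $x$ is the convex combination of $y$ and $x'$ with weights proportional to $ts$ and $1-s$. By antimonotonicity and (5.4),

$$ts\,f(y,x)\le\delta+(1-s)f(x,x')\le5(k+1)\delta.$$

Consequently, $f(y,z)\le2s+10(k+1)^2\delta/s=12s$.

Step 3. We solve the upper level. By continuity, the estimate of Step 2 holds for all $z$ in $D=\operatorname{cl}(\operatorname{co}(S_\psi))$. By antimonotonicity, every point of $D$ satisfies (5.2). Lemma 2.2, applied on $D$ with the zero bifunction in place of $f$, gives $\bar x\in D$ with $F(\bar x,y)\ge0$ for all $y\in D$. This point also satisfies (5.3). $\square$

For $d\ge3$, the skew-symmetric examples behind Corollary 3.1 show that (5.2) alone requires $\alpha$ to be of order at least $\min\{1,\sqrt{\delta\log d}\}$. We do not know whether this order is also sufficient for (5.2) and (5.3) together. The last example shows that the exponent of $\delta$ in Theorem 5.2 is optimal even in the plane, and even when the lower level has exact solutions.

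**Example 5.1.** Let $K$ be the Euclidean unit disc, $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$ and $r=\sqrt\delta\in(0,1]$. Take

$$h_x(v)=\big(x_2+r(1-x_1^2)\big)v_2,\qquad U(x,y)=h_x(y-x),\qquad g(x,y)=\tfrac12(y_2^2-x_2^2).$$

Each $h_x$ is linear and $g-U\ge-r^2/2$, so Lemma 3.2 applies with an absolute constant $L\ge1$. Let $\psi$ be the resulting bifunction divided by $21L$, and let $\Phi(x,y)=\langle x,y-x\rangle$. All the hypotheses of Theorem 5.2 hold.

By (3.9), the points $y^\pm=(\pm1,0)$ belong to $S_\psi$. Since $\Phi(x,y^+)+\Phi(x,y^-)=-2|x|^2$, only $\bar x=0$ satisfies (5.3). By (3.10), $\psi(0,(0,-1))\le-r/(21L)$. Hence, (5.2) and (5.3) can hold together only if $\alpha\ge\sqrt\delta/(21L)$.
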